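# From Intervals to Predictors: Sharp Limits on Inference for Quantile-Based Distributional Measures Using Model Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction-powered methods shorten confidence intervals by combining $n$ labeled observations with $N$ unlabeled ones, and their gain comes from predicting the label. We ask whether every valid method must owe its gain to prediction. We prove that any valid confidence bound for a mean, a CVaR, or another quantile-based distributional measure can be converted into a learning algorithm. At each distribution where the measure is locally linear, the learned predictor matches the precision of the bound, with the exact constant and an arbitrarily small additive error.

For a fixed finite label set, the conversion uses $O(\min\{N,n^{3/2}\})$ labels, and this order is optimal. For $b$-bit labels and an unlimited unlabeled pool, the optimal order is $bn^{3/2}$. When $N=O(n)$, or when labels are noisy, $O(n)$ labels suffice. Inference and prediction therefore have the same label complexity in these last two regimes. With a large pool and clean labels, inference can be polynomially easier than prediction, and the exponent $3/2$ is the limit of this advantage.

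## 1 Introduction

Model predictions are now routinely used to stretch a small budget of gold-standard labels. Prediction-powered inference (PPI; Angelopoulos et al., 2023a,b) does this for means and M-estimators. QuEst (Deng et al., 2025) does it for quantile-based distributional measures such as tail risks. Deng et al. close by asking when such methods can help, how large the unlabeled pool must be, and how much correlation is needed.

A variance formula answers these questions for one estimator. An answer for *all* valid methods requires a converse. The standard converse is the semiparametric efficiency bound, which credits the statistician with the true regression function. With a few hundred labels and inputs such as text or images, that function is out of reach. The bound then leaves open whether some other method could produce a much shorter interval than any learnable predictor would.

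We settle this question to first order. Our contributions are as follows.

- **Every valid confidence bound yields a predictor** (Theorem 1). We do not assume that the bound is built from an unbiased, asymptotically linear, or stable estimator. The guarantee holds at finite sample sizes and does not depend on the input space.
- **We find the optimal label cost of this conversion** (Theorems 1 and 4). For a fixed finite label set it is of order $\min\{N,n^{3/2}\}$. In particular, $n$ labels can give a valid bound arbitrarily more precise than the classical one on problems where $cn^{3/2}$ labels give almost no ability to predict.
- **We obtain necessary conditions on correlation and pool size** that apply to every valid method (Corollary 3).

## 2 Background and Related Work

**Definition (quantile-based distributional measure).** For a CDF $F$ and a weight function $\psi\ge0$, let
$$Q_\psi(F)=\int_0^1\psi(p)F^{-1}(p)\,dp .$$
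A constant weight gives the mean. A weight that is constant on $[\beta,1]$ and zero elsewhere gives the CVaR, and the same on $[\beta_1,\beta_2]$ gives the interval VaR.

**Efficiency of hybrid inference.** Efficiency bounds, and estimators attaining them, are studied by Zhang et al. (2019), Xu et al. (2025), and Lee and Kim (2026). Chernozhukov et al. (2026) optimize the variance within a chosen prediction class. Mani et al. (2026) find the exact finite-sample correlation at which PPI++ improves on the sample mean. Robins and Ritov (1997) stressed that efficiency bounds can mislead in high dimensions. Mou et al. (2022) prove non-asymptotic lower bounds for point estimation in terms of the complexity of a given outcome class.

The closest precedent for Theorem 1 is Klaassen (1987). He showed that the influence function of a locally asymptotically linear estimator can be estimated consistently, and conversely. We treat arbitrary confidence bounds, uniformly over input spaces and distributions, and determine the number of labels required. Theorem 4 shows that in this generality the equivalence can fail at equal sample sizes.

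**Testing and learning.** Vadhan (2017) and Kothari and Livni (2018) convert refutation algorithms into learners. Kong and Valiant (2018) estimate learnability with fewer samples than learning requires. Our learner follows the boosting scheme behind regularity lemmas and outcome indistinguishability (Trevisan et al., 2009; Hébert-Johnson et al., 2018; Dwork et al., 2021), which Dwork and Tankala (2025) apply to property testers. What we add is a way to audit the derivative of a test's power along a path of distributions that the learner can simulate. This gives both the exact constant and the exponent. Our separations use collisions, whose role in distribution-free inference appears in Lee and Barber (2021), and the symmetric-matrix construction of Blom (1984).

## 3 From Intervals to Predictors

### 3.1 Setup

Let $Z=(X,Y)\sim P$ take values in a product $\mathcal X\times\mathcal Y$ of standard Borel spaces. All available model outputs are included in $X$. Write $\mu$ for the law of $X$, and $Pg=\int g\,dP$.

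A metric $M(X,Y)\in[0,1]$ has CDF $F$, and the target is $\theta(P)=Q_\psi(F)$. We take $\psi$ bounded and piecewise continuous, and rescale it so that $0\le\psi\le1$.

A *dataset* consists of $n$ labeled draws from $P$ and $N\ge n$ unlabeled draws from $\mu$, all independent. Put $r=n/N$. Fix $\alpha\in(0,1/2)$ and $z=\Phi^{-1}(1-\alpha)$. A lower confidence bound $L$ is any measurable, possibly randomized, function of a dataset. It is **valid** if
$$\Pr\nolimits_P\big(L>\theta(P)\big)\le\alpha\qquad\text{for every }P .$$

The uncentered influence function of $\theta$ and its continuity modulus are
$$f_F(x,y)=\int_0^{M(x,y)}\psi(F(u))\,du,\qquad \omega_F(\Delta)=\int_0^1\ \sup_{|p-F(u)|,\,|p'-F(u)|\le\Delta}|\psi(p)-\psi(p')|\,du .$$
For the mean, $\omega_F\equiv0$. For Lipschitz $\psi$, $\omega_F(\Delta)=O(\Delta)$ uniformly in $F$. For CVaR and interval VaR, $\omega_F(\Delta)\to0$ as $\Delta\to0$ whenever the quantiles at the jumps of $\psi$ are unique.

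Let $F_n$ be the empirical CDF of the labeled metric values. A predictor $h(x)$ defines the hybrid estimator
$$\hat\theta(h)=Q_\psi(F_n)-\frac1n\sum_{i=1}^nh(X_i)+\frac1N\sum_{j=1}^Nh(X_j^u).$$
Its first-order variance is $\rho_P^2(h)/n$, where
$$\rho_P^2(h)=\operatorname{Var}_P(f_F-h)+r\operatorname{Var}_P(h).$$
The variances of PPI++ for the mean, QuEst, and QuEst-Opt all have this form. The associated Wald bound exceeds $\theta(P)-t/\sqrt n$ with limiting probability $\Phi(t/\rho_P(h)-z)$.

### 3.2 Methods

We consider three cases, each with an overhead factor $K$. In the last two, $\nu$ is a known probability measure on $\mathcal Y$, and $p(y\mid x)$ is the conditional density of $Y$ with respect to $\nu$.

| Case | Condition | Overhead $K$ | Labels $Kn$ |
|---|---|---|---|
| (a) | $N\le n^{3/2}$, arbitrary labels | $N/n$ | $N$ |
| (b) | $\mathrm{KL}(P\,\Vert\,\mu\otimes\nu)\le b$, with $b\ge1$ | $b\sqrt n$ | $bn^{3/2}$ |
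| (c) | $\delta\le p(y\mid x)\le1/\delta$, with $0<\delta<1$ | $\delta^{-3}$ | $\delta^{-3}n$ |

If labels are recorded with $b$ bits, every distribution satisfies (b) with $\nu$ uniform. Cases (b) and (c) allow any $N\ge n$.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is $C=C(\alpha,\varepsilon)$ with the following property. Let $N\ge n\ge C$, fix one of the three cases, and let $L$ be valid. There is a learner that uses at most $CK$ independent datasets and returns $\hat h:\mathcal X\to[0,1]$. For every $P$ in the chosen case with $\omega_F(C/\sqrt n)\le1/C$, with probability at least $1-\varepsilon$ over the training, either $\rho_P(\hat h)\le\varepsilon$ or*
$$\Pr\nolimits_P\Big(L>\theta(P)-\frac t{\sqrt n}\Big)\le\Phi\Big(\frac t{\rho_P(\hat h)}-z\Big)+\varepsilon\qquad\text{for all }t\ge0. \tag{1}$$

The learner depends on $L$ and not on $P$. Wherever $L$ is precise, the same learner finds a predictor that accounts for that precision.

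The idea is as follows. From its current predictor $h$, the learner builds a small perturbation of $P$ that lowers $\theta$. It can simulate this perturbation using samples from $P$. If $L$ is more precise than $h$ explains, validity forces $L$ to react to the perturbation faster than a Wald bound would. The excess reaction identifies a function correlated with the errors of $h$, and the learner uses it to improve $h$. A potential function limits the number of improvements. All proofs are in the Appendix.

The reverse direction follows standard lines. We include it to show that the constant in (1) is exact.

**Proposition 2.** *For every $\varepsilon\in(0,1)$ there is $C=C(\alpha,\varepsilon)$ such that, for $N\ge n\ge C$ and every $h:\mathcal X\to[0,1]$, there is a valid $L_h$ satisfying*
$$\Pr\nolimits_P\Big(L_h>\theta(P)-\frac{t+\varepsilon}{\sqrt n}\Big)\ge\Phi\Big(\frac t{\rho_P(h)}-z\Big)-\varepsilon\qquad\text{for all }t>0$$
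*whenever $\omega_F(C/\sqrt n)\le1/C$.*

A predictor trained on separate data can be inserted into Proposition 2 by conditioning.

#### 3.2.1 Correlation and pool size

Say that $L$ *achieves variance $v$* at $P$ if $\Pr_P(L>\theta(P)-z\sqrt{v/n})\ge1/2$. This compares its median shortfall with that of a Wald bound of variance $v/n$. Let $\sigma^2=\operatorname{Var}_P(f_F)$ be the classical variance.

**Corollary 3.** *In the setting of Theorem 1, with a larger $C$, suppose $L$ achieves variance $v$ at $P$. With probability at least $1-\varepsilon$,*
$$\rho_P^2(\hat h)\le v+\varepsilon\qquad\text{and}\qquad \sigma^2-v\le\sigma^2\,\frac N{N+n}\,\operatorname{Corr}_P^2(f_F,\hat h)+\varepsilon ,$$
*where the correlation with a constant is taken to be zero.*

To remove a fraction $q$ of the classical variance, any valid method thus needs a *learnable* predictor with squared correlation about $q(1+n/N)$ or more. In particular, it needs a pool of size about $nq/(1-q)$ or more.

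### 3.3 Optimality of the Label Cost

**Theorem 4.** *Let $\psi\equiv1$ and $\varepsilon\in(0,1/4)$. There is $c=c(\alpha,\varepsilon)>0$ such that the following holds for $n\ge1/c$ in each of two situations:*

- *(i) $\mathcal Y=\{0,1\}$, $N\ge n/c$, and $m=c\min\{N,n^{3/2}\}$;*
- *(ii) $\mathcal Y=\{0,1\}^b$ for any integer $b\ge1$, $N\ge N_0(n,b,\alpha,\varepsilon)$, and $m=c\,bn^{3/2}$.*

*There are a finite $\mathcal X$, a metric $M$, a finite family $\mathcal P_0$ of distributions with $\sigma^2=1/4$, and a bound $L$ valid for all distributions on $\mathcal X\times\mathcal Y$, such that:*

1. *Every $P\in\mathcal P_0$ has $\Pr_P(L>\theta(P)-\varepsilon/\sqrt n)\ge1-\varepsilon$.*
2. *For every learner with at most $m$ labeled draws and any number of unlabeled draws, some $P\in\mathcal P_0$ gives $\rho_P^2(\hat h)\ge1/4-\varepsilon$ with probability at least $1-\varepsilon$.*

For this $L$, the conclusion of Theorem 1 requires $\rho_P(\hat h)=O(\varepsilon)$. The label counts in cases (a) and (b) are therefore optimal up to constants. Part (ii) also shows that, for unrestricted labels and pools, no function of $n$ alone bounds the cost.

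## 4 Examples

### 4.1 Informative Inputs That No Method Can Use

Let $X\sim\mathcal N(0,I_d)$ and $M=Y\in\{0,1\}$, with $\Pr(Y=1\mid X)=\frac12+\frac14\tanh\langle w,X\rangle$ for a unit vector $w$. The efficiency bound lies below the classical variance $1/4$ by a margin that does not depend on $d$. Yet if $d/n\to\infty$, then for any $N\ge n$ and fixed $\varepsilon>0$, a valid bound achieves variance below $1/4-3\varepsilon$ for only a vanishing fraction of vectors $w$.

To prove this, apply Corollary 3 in case (c) with $\delta=1/2$. The learner uses $m=O(n)$ labels. Given its inputs and random seed, whose laws do not depend on $w$, it has at most $2^m$ possible outputs. For each fixed $h$, the map $w\mapsto\operatorname{Cov}(Y,h)$ is odd and 1-Lipschitz. By concentration on the sphere, its absolute value exceeds $\varepsilon$ on a fraction at most $2e^{-c\varepsilon^2d}$ of vectors. A union bound and the inequality $\rho_P^2(h)\ge1/4-2|\operatorname{Cov}(Y,h)|$ finish the proof.

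### 4.2 Inference Without Prediction

Suppose there are $k$ items, each shown in two versions with opposite binary labels. Predicting labels takes order $k$ observations. Certifying that the mean is near $1/2$ requires only checking that paired labels are usually opposite.

A sample of size $n$ contains about $n^2/k$ pairs, so it certifies the mean to accuracy about $k/n^2$. This beats $n^{-1/2}$ when $k\ll n^{3/2}$. The unlabeled pool must also confirm that the two versions are balanced, which it can do once $N\gg k$. This is the construction behind Theorem 4(i). Theorem 1 shows that no problem with binary labels has a gap of larger order.

## 5 Extension: Other Confidence Statements

**Upper bounds.** Replacing $M$ by $1-M$ and $\psi(p)$ by $\psi(1-p)$ turns upper bounds into lower bounds. Theorem 1 thus applies to both ends of an equal-tailed interval.

**Asymptotic validity.** The proof uses validity only at distributions within total variation distance $C/\sqrt n$ of $P$. After an arbitrarily small increase in $\alpha$, it covers procedures whose coverage is asymptotic and locally uniform in this sense.

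**Single quantiles.** Let $L$ be valid for $F^{-1}(\beta)$, and fix a threshold $q$. Then $(1-\beta)\mathbf 1\{L>q\}$ is valid for the mean of $\mathbf 1\{M>q\}$. Theorem 1 therefore bounds $\Pr_P(L>q)$ in terms of a learned predictor of this indicator. No density assumption is needed, and the learner may depend on $q$.

## 6 Conclusion

The precision of any valid hybrid confidence bound can be matched by a learned predictor. For a fixed finite label set, the number of labels needed to learn it grows linearly with the unlabeled pool and then saturates at order $n^{3/2}$.

Our results are first-order, and we have not optimized the dependence on $\varepsilon$ or the learner's running time. The joint dependence on $b$ and $N$ remains open when $b$ grows and $N$ lies between $n^{3/2}$ and the large pools of Theorem 4(ii).

## Appendix A: Additional Theory Results

We use two published inequalities.

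- **DKW** (Massart, 1990). An empirical CDF from $k$ independent draws satisfies $\Pr(\|F_k-F\|_\infty>x)\le2e^{-2kx^2}$.
- **Mean central limit theorem** (Goldstein, 2010). Let $S=\sum_iS_i$ have independent centered summands and variance $v>0$. Then $S$ can be coupled with $\mathsf Z\sim\mathcal N(0,1)$ so that $\mathbb E|S-\sqrt v\,\mathsf Z|\le\sum_i\mathbb E|S_i|^3/v$.

Write $I(x)=\Phi'(\Phi^{-1}(x))$, with $I(0)=I(1)=0$.

### A.1 Two Elementary Bounds

**Lemma 5.** *Let $F,F'$ be the CDFs of $M$ under $P,P'$, with $\|F-F'\|_\infty\le\Delta$. Put $\omega=\min\{\omega_F(\Delta),\omega_{F'}(\Delta)\}$. Then*
$$|\theta(P')-\theta(P)|\le\Delta,\qquad\|f_{F'}-f_F\|_\infty\le\omega,\qquad|\theta(P')-\theta(P)-(P'-P)f_F|\le\Delta\omega .$$

*Proof.* By Fubini's theorem, $Q_\psi(F)=\int_0^1\int_{F(u)}^1\psi(p)\,dp\,du$. Hence
$$\theta(P')-\theta(P)=\int_0^1\!\!\int_{F'(u)}^{F(u)}\psi(p)\,dp\,du,\qquad (P'-P)f_F=\int_0^1\psi(F(u))\,(F-F')(u)\,du .$$
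The interval between $F(u)$ and $F'(u)$ lies within $\Delta$ of each endpoint. All three bounds follow. ∎

**Lemma 6.** *Let $S$ be a sum of independent centered variables bounded by 2 in absolute value. Any random variable $\varphi\in[0,1]$ satisfies $\mathbb E[\varphi S]\le\sqrt{\operatorname{Var}S}\;I(\mathbb E\varphi)+2$.*

*Proof.* On an extended probability space, couple $S$ to $\sqrt{\operatorname{Var}S}\,\mathsf Z$ with mean absolute error at most 2. For a given $\mathbb E\varphi$, the quantity $\mathbb E[\varphi\mathsf Z]$ is largest when $\varphi$ is the indicator of an upper tail of $\mathsf Z$. It then equals $I(\mathbb E\varphi)$. ∎

### A.2 Estimating the Gradient of a Test

A *test* is a function $\varphi\in[0,1]$ of a dataset that is symmetric in the labeled points and in the unlabeled points. Its gradients at a distribution $P'$ are
$$G(x,y)=n\big(\mathbb E_{P'}[\varphi\mid Z_1=(x,y)]-\mathbb E_{P'}\varphi\big),\qquad G^u(x)=N\big(\mathbb E_{P'}[\varphi\mid X_1^u=x]-\mathbb E_{P'}\varphi\big).$$
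They are defined at every point by integrating out the other arguments. Both have mean zero under $P'$.

**Lemma 7.** *From at most $2n$ labeled and $2N$ unlabeled draws from $P'$, one can construct bounded random functions $\hat G,\hat G^u$ that are unbiased for $G,G^u$ at every point and satisfy*
$$\mathbb E\,P'\hat G^2\le n,\qquad\mathbb E\,P'(\hat G^u)^2\le N .$$
*In particular, $P'G^2\le n$ and $P'(G^u)^2\le N$.*

*Proof.* Draw one unlabeled sample of size $N$ and use it throughout. For $\ell\ge n$, let $\bar\varphi_\ell(Z_1,\dots,Z_\ell)$ be the average of $\varphi$ over all $n$-subsets of its arguments. Choose $\ell$ uniformly in $\{n,\dots,2n-1\}$ and set
$$\hat G(x,y)=(\ell+1)\big[\bar\varphi_{\ell+1}(Z_1,\dots,Z_\ell,(x,y))-\bar\varphi_\ell(Z_1,\dots,Z_\ell)\big].$$
A fraction $n/(\ell+1)$ of the subsets contain the last point, so $\mathbb E\hat G(x,y)=G(x,y)$.

The statistic $\bar\varphi_{\ell+1}$ is symmetric and equals the average of its leave-one-out versions. For fixed $\ell$, this gives the usual reverse-martingale identity for U-statistics:
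$$\mathbb E(\bar\varphi_{\ell+1}-\bar\varphi_\ell)^2=\mathbb E\bar\varphi_\ell^2-\mathbb E\bar\varphi_{\ell+1}^2 .$$
The sum over $\ell$ telescopes to at most $\operatorname{Var}\varphi\le1/4$. Thus $\mathbb E\,P'\hat G^2\le(2n)^2/(4n)=n$.

Exchanging the roles of the two samples gives $\hat G^u$. The last claim is Jensen's inequality. ∎

### A.3 States and Audits

Fix a function $f:\mathcal X\times\mathcal Y\to[0,1]$, which will be an estimate of $f_F$. The learner maintains a *state*. Each state determines a function $\bar f:\mathcal X\to[0,1]$ and
$$e=f-\bar f,\qquad h=\frac{\bar f}{1+r},\qquad s=f-h=e+rh .$$
Note that $|e|,|s|\le1$ and $0\le rh\le1/2$.

- **Case (a).** The state is $\bar f$ itself. An *audit* is a bounded function $g(x)$, and its *discrepancy* is $D(g)=P[ge]$. We set $b=1$.
- **Cases (b) and (c).** The state is a conditional density $\bar p(y\mid x)$, and $\bar f(x)=\int f\bar p\,d\nu$. Let $\bar P$ be the joint law given by $\mu$ and $\bar p$. An audit is a bounded function $g(x,y)$, with discrepancy $D(g)=(P-\bar P)g$.

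In case (c) we also require $\bar p\le1/\delta$ and set $b=1/\delta$, which bounds $\mathrm{KL}(P\|\mu\otimes\nu)$.

The next lemma uses the standard gradient and multiplicative-weights updates. The projection step follows Herbster and Warmuth (2001).

**Lemma 8.** *In rounds $j=1,\dots,J$, let an audit $g_j$ be chosen randomly, possibly depending on the past. Suppose $\mathbb E\,Pg_j^2\le A$ in case (a), or $\mathbb E(P+\bar P_j)g_j^2\le A$ in the other cases. There is an update rule, using $n$ fresh labeled draws per round, such that*
$$\frac1J\sum_{j=1}^J\mathbb E|D_j(g_j)|\le3\sqrt{bA/J}+3\sqrt{A/n}.$$

*Proof.* Estimate $D_j(g_j)$ by the fresh sample mean of $g_je_j$ in case (a), and of $g_j-\int g_j\bar p_j\,d\nu$ otherwise. The mean squared error is at most $2A/n$. Let $\chi_j\in\{\pm1\}$ be the sign of the estimate. If this sign is wrong, the estimation error is at least $|D_j(g_j)|$. Therefore
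$$\mathbb E|D_j(g_j)|\le\mathbb E[\chi_jD_j(g_j)]+3\sqrt{A/n}. \tag{2}$$
Put $\eta=\sqrt{b/(JA)}$.

In case (a), start from $\bar f_1=0$ and let $\bar f_{j+1}$ be $\bar f_j+\eta\chi_jg_j$ clipped to $[0,1]$. Then
$$Pe_{j+1}^2\le Pe_j^2-2\eta\chi_jD_j(g_j)+\eta^2Pg_j^2 .$$

In case (b), start from $\bar p_1=1$. Let $\tilde g_j$ be $\chi_jg_j$ clipped to $[-1/\eta,1/\eta]$, so that $|\tilde g_j-\chi_jg_j|\le\eta g_j^2$. Set $\bar p_{j+1}\propto\bar p_j\exp(\eta\tilde g_j)$, normalized for each $x$. Since $\exp(v)\le1+v+v^2$ for $|v|\le1$,
$$\mathrm{KL}(P\|\bar P_{j+1})-\mathrm{KL}(P\|\bar P_j)\le-\eta D_j(\tilde g_j)+\eta^2\bar P_jg_j^2\le-\eta\chi_jD_j(g_j)+2\eta^2(P+\bar P_j)g_j^2 .$$

In case (c), call the result of this update $\tilde p$. Set $\bar p_{j+1}=\min\{1/\delta,\lambda\tilde p\}$, where $\lambda=\lambda(x)$ normalizes the density. This step cannot increase the divergence. Indeed, $l=\log(\bar p_{j+1}/\tilde p)$ is at most $\log\lambda$, and strict inequality implies $\bar p_{j+1}=1/\delta\ge p$. Hence $\int(p-\bar p_{j+1})(l-\log\lambda)\,d\nu\ge0$, which gives $\int pl\,d\nu\ge\int\bar p_{j+1}l\,d\nu\ge0$.

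In every case the potential is nonnegative and starts at no more than $b$. Summing gives
$$\sum_j\mathbb E[\chi_jD_j(g_j)]\le b/\eta+2\eta JA=3\sqrt{bJA}.$$
Combine this with (2). ∎

### A.4 A Path That the Learner Can Simulate

Fix a state, a number $T\ge1$, and $0\le\tau\le T/\sqrt n\le1/8$. Implied constants in this subsection are absolute.

In case (a), define
$$dP_\tau\propto\exp(-\tau s)\,dP .$$
In cases (b) and (c), let $P_\tau$ have input marginal $d\mu_\tau\propto\exp(-\tau rh)\,d\mu$ and conditional density
$$(1-2\tau)\,p+\tau(2-e)\,\bar p .$$
This is a density because $\int e\bar p\,d\nu=0$. Both paths start at $P$ and are continuously differentiable in total variation. The definitions give
$$\|P_\tau-P\|_{\rm TV}=O(\tau),\qquad P\le2P_\tau,\qquad\text{and, in cases (b) and (c),}\quad\tau\bar P\le2P_\tau . \tag{3}$$

**Simulation.** In cases (b) and (c), accept a draw with probability $\exp(-\tau rh(X))$. If it is labeled, replace its label with probability $2\tau$ by a draw from $(1-e/2)\bar p$.

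In case (a), accept a draw when an independent uniform variable is at most $\exp(-\tau(s+1))$. Generate the uniform variable first. If it is at most $\exp(-2\tau)$, acceptance is automatic. A proposal for an unlabeled point therefore needs to be a labeled draw with probability at most $2\tau$. Moreover $\tau N\le Tn$, because $N\le n^{3/2}$.

In all cases, Lemma 7 can thus be applied at $P_\tau$ at an expected cost of $O(Tn)$ labeled and $O(N)$ unlabeled draws from $P$.

**Audits.** For a test $\varphi$, let $G,G^u$ be its gradients at $P_\tau$. We use the following audits.

| Case | Fixed audits | Test audit $g_{\varphi,\tau}$ |
|---|---|---|
| (a) | $1,\ h$ | $G^u/\sqrt n$ |
| (b), (c) | $e,\ he,\ (2-e)f$ | $(2-e)G/\sqrt n$ |

Let $\gamma$ be the sum of $|D(g)|$ over the fixed audits. In every case $\gamma\ge|Pe|+|P[he]|$, using $\int e\bar p\,d\nu=0$ in (b) and (c). Put
$$\tilde\rho^2=\operatorname{Var}_P(s)+r\operatorname{Var}_P(h),\qquad\pi(\tau)=\mathbb E_{P_\tau}\varphi .$$

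**Lemma 9.** *For $0<\tau\le T/\sqrt n$,*
$$\frac d{d\tau}P_\tau f\le-\tilde\rho^2+2\gamma+O(\tau), \tag{4}$$
$$\frac{\pi'(\tau)}{\sqrt n}\ge-\tilde\rho\,I(\pi(\tau))-|D(g_{\varphi,\tau})|-O(Tn^{-1/4}). \tag{5}$$

*Proof.* Write $\dot P_\tau$ for the derivative of the path, and let $g$ be bounded. In case (a),
$$\dot P_\tau g=-\operatorname{Cov}_{P_\tau}(g,s). \tag{6}$$
In the other cases, the derivative of the conditional density is
$$(2-e)\bar p-2p=-ep-(2-e)(p-\bar p).$$
Also $d\mu_\tau/d\mu=1+O(\tau)$, and $|P_\tau-P|\le O(\tau)(P+\bar P)$ as measures. Thus
$$\dot P_\tau g=-\operatorname{Cov}_{P_\tau}(g,rh)-P_\tau[eg]-D\big((2-e)g\big)+O(\tau)\,(P+\bar P)|g| . \tag{7}$$

Since $f=s+h$ and $s=e+rh$,
$$\operatorname{Cov}_P(f,s)=\tilde\rho^2+\operatorname{Cov}_P(h,e)\ge\tilde\rho^2-|P[he]|-|Pe| .$$
Taking $g=f$ in (6) proves (4) in case (a). Taking $g=f$ in (7) gives
$$\dot P_\tau f=-\operatorname{Cov}_P(f,s)-(Pf)(Pe)-D\big((2-e)f\big)+O(\tau),$$
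which proves (4) in the other cases.

For (5), the product rule and the symmetry of $\varphi$ give $\pi'(\tau)=\dot P_\tau G+\dot P_\tau G^u$. Put
$$B=P_\tau[Gs]+P_\tau[G^urh].$$
Then $B=\mathbb E_{P_\tau}[\varphi S]$, where $S$ is the centered version of $\sum_is(Z_i)+\sum_jrh(X_j^u)$. By (3), $\operatorname{Var}S=n(\tilde\rho^2+O(\tau))$. Lemma 6 yields
$$B/\sqrt n\le\tilde\rho\,I(\pi(\tau))+O(\sqrt\tau+n^{-1/2}). \tag{8}$$

In case (a), we have $dP/dP_\tau=1+O(\tau)$. Equation (6) and Lemma 7 give
$$\pi'(\tau)=-B-P_\tau[G^ue]=-B-D(G^u)+O(\tau\sqrt N),$$
and $\tau\sqrt N\le Tn^{1/4}$.

In cases (b) and (c), the input marginal is $\mu_\tau$, so $\dot P_\tau G^u=-P_\tau[G^urh]$ exactly. By (3), Lemma 7 and the Cauchy–Schwarz inequality, $(P+\bar P)|G|=O(\sqrt{n/\tau})$. Equation (7) then gives
$$\pi'(\tau)=-B-D\big((2-e)G\big)+O(\sqrt{n\tau}),$$
and $\sqrt{n\tau}\le Tn^{1/4}$. In all cases, (8) now implies (5). ∎

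### A.5 Proofs of Theorem 1 and Corollary 3

Every predictor with values in $[0,1]$ has $\rho_P\le2$. Choose $T_0>0$ with $\Phi(T_0/2-z)\ge1-\varepsilon$, so that (1) is automatic for $t>T_0$. Set $T=(T_0+1)/\varepsilon^2$.

Let $\xi>0$ be small in terms of $\alpha$ and $\varepsilon$. We then choose a large $C_0$, put $J=\lceil C_0K\rceil$, and finally choose a large $C$.

**Step 1: the learner.** From $Jn$ labeled draws, compute the empirical CDF $\hat F$. Set $f=f_{\hat F}$ and $\hat\theta=Q_\psi(\hat F)$. For $t'\in[0,T]$, let $\varphi_{t'}$ be the test
$$\mathbf 1\{L>\hat\theta-t'/\sqrt n\},$$
averaged over the randomization of $L$ and over permutations of each sample.

Run $J$ rounds of Lemma 8. In each round, choose uniformly among the fixed audits and one further option. For that option:

1. Draw $t'$ uniformly on $[0,T]$ and $U$ uniformly on $[0,1]$, and put $\tau=TU^2/\sqrt n$.
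2. Estimate $g_{\varphi_{t'},\tau}$ without bias by Lemma 7, using fresh simulated data.
3. Submit $U$ times this estimate as the audit.

Return the predictor $\hat h=h$ of a uniformly chosen round.

The expected cost is $O(TJn)$ labeled and $O(JN)$ unlabeled draws. Stop and return zero if the supply in $CK$ datasets runs out. By Markov's inequality this has probability at most $\varepsilon/3$ for large $C$. We analyze the learner without this stopping rule.

**Step 2: the discrepancies are small.** Condition on $\hat F$. In case (a), Lemma 7 and (3) show that Lemma 8 applies with $A=2N/n$.

In cases (b) and (c), the second moment of the submitted test audit under $P+\bar P$, given $U$, is at most
$$9U^2(2+2/\tau)\le36\sqrt n .$$
In case (c) we also have $\bar P\le\delta^{-2}P$, which gives the bound $36\delta^{-2}$. The fixed audits have second moment at most 18. We take $A=36\sqrt n$ in (b), and $A=36\min\{\sqrt n,\delta^{-2}\}$ in (c). In all three cases,
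$$A\le36\sqrt n\qquad\text{and}\qquad bA\le36K .$$

For a state, define
$$\Gamma=\gamma+\int_0^T\!\!\int_0^T\big|D(g_{\varphi_{t'},\,u/\sqrt n})\big|\,du\,dt' .$$
Substitute $u=TU^2$ and apply Jensen's inequality to the unbiased gradient estimate. Each audit option has probability at least $1/4$, so the state in round $j$ satisfies
$$\Gamma\le8T^2\,\mathbb E\big[\,|D_j(g_j)|\ \big|\ \text{past}\big].$$
By Lemma 8, the returned state satisfies
$$\mathbb E\Gamma\le144\,T^2\big(\sqrt{K/J}+n^{-1/4}\big).$$
For large $C_0$ and $C$, Markov's inequality and DKW show that, with probability at least $1-2\varepsilon/3$,
$$\Gamma\le\xi^2\qquad\text{and}\qquad\|\hat F-F\|_\infty\le\xi/\sqrt n . \tag{9}$$

**Step 3: the path lowers the target.** Fix a training outcome satisfying (9), and suppose $\rho:=\rho_P(\hat h)>\varepsilon$. From here on, implied constants depend only on $\alpha$ and $\varepsilon$.

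Take $C$ large enough that $n^{-1/4}\le\xi$, $1/C\le\xi$, and the whole path lies within total variation distance $C/\sqrt n$ of $P$. By Lemma 5,
$$|\hat\theta-\theta(P)|\le\xi/\sqrt n,\qquad\|f-f_F\|_\infty\le\xi,\qquad\text{and hence}\quad|\tilde\rho-\rho|\le\xi .$$
Lemma 5, (3), and the integral of (4) give a constant $C_1=C_1(\alpha,\varepsilon)$ such that, for $0\le u\le T$,
$$\sqrt n\big(\theta(P_{u/\sqrt n})-\theta(P)\big)=\sqrt n\,(P_{u/\sqrt n}-P)f+O(\xi)\le-\rho^2u+C_1\xi . \tag{10}$$

Fix $t\in[0,T_0]$. By (9), some $t'\in[t+\xi,t+2\xi]$ satisfies
$$\int_0^T\big|D(g_{\varphi_{t'},\,u/\sqrt n})\big|\,du\le\xi . \tag{11}$$
The threshold $\theta_0=\hat\theta-t'/\sqrt n$ of this test satisfies
$$\theta(P)-\frac{t+3\xi}{\sqrt n}\le\theta_0\le\theta(P)-\frac t{\sqrt n}.$$
Let $\pi(\tau)=\Pr_{P_\tau}(L>\theta_0)$. Then $\pi(0)$ is at least the left side of (1).

Put $u_*=(t+(3+C_1)\xi)/\rho^2$, which is at most $T$ for small $\xi$. By (10), $\theta(P_{u_*/\sqrt n})\le\theta_0$. Validity of $L$ therefore gives $\pi(u_*/\sqrt n)\le\alpha$.

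**Step 4: the power cannot fall quickly.** Let $\Lambda(x)$ be $\Phi^{-1}$ applied to $x$ clipped to $[\alpha,1-\varepsilon/2]$. This function is nondecreasing and Lipschitz, and $\Lambda'I\le1$ wherever it is differentiable. Step 3 gives $\Lambda(\pi(u_*/\sqrt n))=-z$.

Multiply (5) by $\Lambda'(\pi)$, integrate over $u\in[0,u_*]$, and use (11). This gives
$$\Lambda(\pi(0))\le-z+\tilde\rho u_*+O(\xi)=\frac t\rho-z+O(\xi).$$
Hence $\pi(0)\le\Phi(t/\rho-z)+O(\xi)+\varepsilon/2$, which proves (1) for small $\xi$. The event (9) does not depend on $t$, so Theorem 1 follows. ∎

**Proof of Corollary 3.** Apply Theorem 1 with a smaller error $\varepsilon'$ and $t=z\sqrt v$. Either $\rho_P(\hat h)\le\varepsilon'$, or
$$\Phi\big(z\sqrt v/\rho_P(\hat h)-z\big)\ge1/2-\varepsilon' .$$
The latter gives $\sqrt v\ge(1-O(\varepsilon'))\rho_P(\hat h)$. Since $\rho_P(\hat h)\le2$, the first claim follows. For the second, minimizing a quadratic in the standard deviation of $h$ gives
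$$\rho_P^2(h)=\sigma^2-2\operatorname{Cov}_P(f_F,h)+(1+r)\operatorname{Var}_P(h)\ge\sigma^2\Big(1-\frac{\operatorname{Corr}_P^2(f_F,h)}{1+r}\Big).\qquad∎$$

### A.6 Proof of Proposition 2

Take a small $\xi<\alpha/3$, choose $a>0$ with $2e^{-2a^2}\le\xi$, and put $z'=\Phi^{-1}(1-\alpha+3\xi)$. Let $\hat\omega=\omega_{F_n}(a/\sqrt n)$. Let $\hat\rho$ be the plug-in version of $\rho=\rho_P(h)$, computed from the labeled sample with $f_{F_n}$. Define
$$L_h=\hat\theta(h)-\frac{z'(\hat\rho+\hat\omega+\xi)+a\hat\omega+\xi}{\sqrt n}.$$

Let $W$ be $\sqrt n$ times the centered version of $\frac1n\sum_i(f_F-h)(Z_i)+\frac1N\sum_jh(X_j^u)$. Its variance is $\rho^2$. For large $n$, uniformly in $P$ and $h$, each of the following events has probability at least $1-\xi$:

- $\|F_n-F\|_\infty\le a/\sqrt n$, by DKW;
- the plug-in version of $\rho$ computed with $f_F$ is within $\xi$ of $\rho$, by Chebyshev's inequality for bounded variables;
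- $|W-\rho\mathsf Z|\le\xi$, under the coupling from the mean central limit theorem.

On their intersection, Lemma 5 gives $|\hat\rho-\rho|\le\hat\omega+\xi$ and $|\sqrt n(\hat\theta(h)-\theta(P))-W|\le a\hat\omega$. Therefore
$$\rho(\mathsf Z-z')-2\big[z'(\hat\omega+\xi)+a\hat\omega+\xi\big]\le\sqrt n\,\big(L_h-\theta(P)\big)\le\rho(\mathsf Z-z').$$
The right inequality gives validity, since $\Pr(\mathsf Z>z')+3\xi=\alpha$.

On the same event, $\hat\omega\le\omega_F(2a/\sqrt n)$. Taking $\xi$ small and then $C$ large makes the bracket smaller than $\varepsilon/2$. The left inequality then bounds the probability in the proposition below by $\Phi(t/\rho-z')-3\xi\ge\Phi(t/\rho-z)-\varepsilon$. ∎

### A.7 Proof of Theorem 4

Let $\kappa>0$ be small in terms of $\alpha$ and $\varepsilon$. We choose $c$ after $\kappa$. In both constructions $M$ is binary, and every member of $\mathcal P_0$ has a uniform input and mean $1/2$.

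**A criterion for claim 2.** Draw $P$ uniformly from $\mathcal P_0$, train the learner, and draw two further labeled points $Z,Z'$. Then
$$\mathbb E\operatorname{Cov}_P^2(M,\hat h)=\mathbb E\big[(M(Z)-\tfrac12)\,\hat h(X)\,(M(Z')-\tfrac12)\,\hat h(X')\big].$$
Suppose that, outside an event of probability $q$ determined by the inputs, $M(Z')$ is a fair coin given the training data, $Z$, and $X'$. The expectation is then at most $q/4$. Since $\rho_P^2(\hat h)\ge1/4-2|\operatorname{Cov}_P(M,\hat h)|$, Markov's inequality gives
$$\Pr\big(\rho_P^2(\hat h)<1/4-\varepsilon\big)\le q/\varepsilon^2 .$$
Claim 2 thus holds whenever $q\le\varepsilon^3$.

#### A.7.1 Binary labels

Put $S=\min\{n+N,\lfloor\kappa n^{3/2}\rfloor\}$ and $k=\lceil\kappa S\rceil$. For small $c$, the ratio $S/n$ is as large as we wish.

Inputs are pairs $x=(j,\zeta)\in[k]\times\{0,1\}$, and we call $j$ the *cell*. Let $M=y$. For $w\in\{0,1\}^k$, let $P_w$ have a uniform input and label $y=\zeta\oplus w_j$.

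The criterion holds unless the cell of $X'$ contains one of the other $m+1$ labeled points. Hence $q\le(m+1)/k\le\varepsilon^3$ for small $c$, which proves claim 2.

**The bound.** Pool the $n$ labeled points with $S-n$ unlabeled points, and put them in random order. Within each cell, match points having $\zeta=0$ with points having $\zeta=1$, in order, until one side is exhausted. Let $u$ be the unmatched fraction of the pool. Call a matched pair *bad* if its labels are equal.

If some bad pair has both labels observed, set $L=0$. Otherwise set
$$L=\frac12+\hat V-\sqrt{\frac u{\alpha n}}-\frac{4S}{\alpha n^2}-\frac1{\sqrt{\alpha S}},\qquad\hat V=\frac1n\sum_{i\text{ labeled, unmatched}}\big(Y_i-\tfrac12\big).$$

**Validity.** Let $P$ be arbitrary. We may regard the pool as $S$ independent draws from $P$, with the labels of a uniformly random $n$-subset revealed. Let $H$ count the bad pairs, and put $V=S^{-1}\sum_{i\text{ unmatched}}(Y_i-\frac12)$. The pool mean satisfies
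$$\bar Y\ge\tfrac12+V-H/S .$$
Thus $L\le\theta(P)$ unless one of three events occurs.

- *$\bar Y-\theta(P)>1/\sqrt{\alpha S}$.* By Chebyshev's inequality this has probability at most $\alpha/4$.
- *$\hat V-V>\sqrt{u/(\alpha n)}$.* Given the pool, $\hat V$ has mean $V$ and variance at most $u/(4n)$. This event also has probability at most $\alpha/4$.
- *$H>4S^2/(\alpha n^2)$ and no bad pair is revealed.* Given the pool, each pair is revealed with probability at least $n^2/(2S^2)$. These events are negatively correlated for disjoint pairs. The number of revealed bad pairs thus has mean at least $2/\alpha$ and variance at most its mean. It is zero with probability at most $\alpha/2$.

The three probabilities sum to at most $\alpha$.

**Precision.** Under $P_w$ there are no bad pairs. In each cell, the difference between the two counts has second moment $S/k$. Hence $\mathbb Eu\le\sqrt{k/S}\le\sqrt{2\kappa}$, and
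$$\sqrt n\,\mathbb E|L-\tfrac12|\le C_\alpha\big(\kappa^{1/4}+\kappa+\sqrt{n/S}\big).$$
Choose $\kappa$, and then $c$, to make this smaller than $\varepsilon^2$. Markov's inequality proves claim 1.

#### A.7.2 Labels with $b$ bits

For $b$ below a constant $b_0(\varepsilon)$, use the binary construction on the first bit and decrease $c$. Otherwise put $k=\lceil\kappa n^{3/2}\rceil$ and
$$x=(j,a,\zeta)\in[k]\times\mathbb F_2^b\times\mathbb F_2,\qquad y\in\mathbb F_2^b,\qquad M(x,y)=\zeta\oplus\langle a,y\rangle .$$
A member of $\mathcal P_0$ is specified by symmetric matrices $B_1,\dots,B_k$ over $\mathbb F_2$. It has a uniform input and label $y=B_ja$.

**Claim 2.** Write $X'=(j,a,\zeta)$, and let $R$ be the number of other labeled points in cell $j$. Suppose $a$ lies outside the span of their vectors. Choose $v$ that is orthogonal to this span and has $\langle v,a\rangle=1$. The map $B_j\mapsto B_j+vv^{\mathsf T}$ preserves the uniform prior and all the other labels, and it flips $M(Z')$. The criterion therefore holds with
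$$q\le\Pr(R>b/2)+2^{-b/2}\le\frac{2(m+1)}{kb}+2^{-b/2}.$$
This is at most $\varepsilon^3$ for large $b_0$ and small $c$.

**The bound.** Let $W$ be the number of cells containing at least two labeled points. In each such cell, take the first two, with vectors and labels $(a,y)$ and $(a',y')$. They *conflict* if $\langle a',y\rangle\ne\langle a,y'\rangle$.

Set $L=0$ if $W=0$, if there is a conflict, or if the empirical law of the unlabeled inputs is farther than $n^{-2}$ from uniform in total variation. Otherwise set
$$L=\frac12-\frac{2\log(2/\alpha)}W-\frac2{n^2}.$$
Since $\mathcal X$ is finite, we can choose $N_0$ so that this empirical law is within $n^{-2}$ of $\mu$ with probability at least $1-\min\{\alpha,\varepsilon/2\}$, for every $\mu$.

**Validity.** If $\mu$ is farther than $2n^{-2}$ from uniform, then $L=0$ with probability at least $1-\alpha$.

Otherwise replace $\mu$ by the uniform law, keeping a version of the conditional law of $Y$. This changes $\theta$ by at most $2n^{-2}$, and changes the law of the labeled sample by at most $2/n\le\alpha/2$. It remains to show that, for uniform inputs,
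$$\Pr\Big(W>0,\ \text{no conflict, and }\theta<\tfrac12-\tfrac{2\log(2/\alpha)}W\Big)\le\frac\alpha2. \tag{12}$$

Given $j$, draw a uniform $a$ and conditionally independent labels $Y_0,Y_1$ at $(j,a,0)$ and $(j,a,1)$. Let $d_j=\Pr(Y_0\ne Y_1)$, and let $\bar d$ be the average of the $d_j$. When $Y_0=Y_1$, the two metric values sum to one. Hence $|\theta-1/2|\le\bar d/2$.

When $Y_0\ne Y_1$, a uniform $a'$ has $\langle a',Y_0\rangle\ne\langle a',Y_1\rangle$ with probability $1/2$. Exactly one of $Y_0,Y_1$ then conflicts with the second point, and $\zeta$ selects it with probability $1/2$. A check in cell $j$ therefore finds a conflict with probability at least $d_j/4$.

Given the cells of all points, the checks are independent. Given $W$, the checked cells form a uniform $W$-subset of $[k]$. Maclaurin's inequality yields
$$\Pr(\text{no conflict}\mid W)\le(1-\bar d/4)^W\le\exp(-\bar dW/4).$$
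The last condition in (12) implies $\bar dW/4>\log(2/\alpha)$. This proves (12).

**Precision.** Under $\mathcal P_0$, the symmetry of $B_j$ rules out conflicts. As $n\to\infty$,
$$\mathbb EW=(1+o(1))\frac{n^2}{2k}=(1+o(1))\frac{\sqrt n}{2\kappa}.$$
Multinomial counts are negatively associated, so $\operatorname{Var}W\le\mathbb EW$. Thus $W\ge\sqrt n/(4\kappa)$ with probability at least $1-\varepsilon/2$ for large $n$, uniformly in $b$. With probability at least $1-\varepsilon$, we therefore have
$$\sqrt n\,\big(\theta(P)-L\big)\le8\kappa\log(2/\alpha)+2n^{-3/2}<\varepsilon .$$
This proves claim 1 and completes the proof. ∎
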